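\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\let\epsilon\varepsilon
\def\X{{\cal X}}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\E{{\bf E}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof that Countable Mixtures Suffice\\ for Sequence Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-valued sequence is drawn from an unknown member of a known, arbitrary
class $\C$ of process measures, and the probabilities of each symbol must be
forecast from the preceding ones. D.~Ryabko proved that if some predictor has
vanishing expected average Kullback--Leibler error on every measure in $\C$, then
so does some mixture of countably many measures from $\C$. We prove this theorem
in two short steps, using only a maximum over a compact set, one derivative and
Jensen's inequality. The same proof shows that a mixture can match the cumulative
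error of any given predictor to within $\log(2n(n+1))$ at each time $n$. The best
previous bound was $8\log n+O(\log\log n)$. By a separate argument we show that
the logarithm can be replaced by any function greater than $1$ that tends to
infinity, which answers a question of Ryabko.
\end{abstract}

\section{Introduction}
Symbols $x_1,x_2,\dots$ from a finite alphabet $\X$ are revealed one by one, and a
forecaster announces a probability distribution for each symbol before seeing it.
All that is known about the law $\mu$ of the sequence is that it lies in a set
$\C$. This set need not be countable, parametrized or even measurable. A Bayesian
forecaster puts a prior on $\C$ and predicts with the resulting mixture, and one
may ask whether anything is lost by doing so. The main theorem of
\cite{Ryabko:10} says that asymptotically nothing is: if some measure $\rho$
predicts all of $\C$ in expected average Kullback--Leibler (KL) divergence, then
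so does a mixture $\sum_k w_k\mu_k$ with $\mu_k\in\C$. (This is Theorem~3 in the
arXiv version and Theorem~5 in the journal version.) The purpose of this note is
to give a simple proof.

{\bf Prior work.}
The proof in \cite{Ryabko:10} is a covering argument. For each $n$ and each
$\mu\in\C$ it takes the set of words of length $n$ on which $\mu\ge\rho/n$, and
it selects among these sets greedily, according to their $\rho$-probability. It
then estimates the $\mu$-probability of the words missed by the first
subexponentially many selected sets. The loss on these words is controlled by
entropy bounds and a regularizing measure, which must itself be assembled from
elements of $\C$. Finally, the mixtures obtained for different $n$ are added up
with polynomially decreasing weights.

Later work strengthened the theorem by refining the cover according to the size
of the likelihood ratio. In \cite{Ryabko:17} the error of $\rho$ is no longer
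required to vanish. In \cite{Ryabko:18,Ryabko:19} the cumulative error of the
mixture is shown to exceed that of $\rho$ by at most $8\log n+O(\log\log n)$, and
this is also the bound presented in the monograph \cite{Ryabko:20}. An example in
\cite{Ryabko:18} shows that the excess cannot be kept bounded, and it is asked
there whether the term $\log n$ is necessary. These covering arguments are the
only earlier proofs of the theorem that we know of.

Our proof keeps the summation over $n$ from \cite{Ryabko:10} and replaces the rest
by a classical device, the \emph{reverse information projection} of $\rho$ on a
convex set of distributions \cite{Csiszar:84,Li:99}. The first-order condition for
this projection is well known. It appears in \cite[Theorem~4.3]{Li:99}, it is the
optimality condition for log-optimal portfolios \cite[Theorem~16.2.2]{Cover:06},
and it underlies the construction of optimal e-variables
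\cite{Grunwald:24,Larsson:25}. We need it only on a finite set, where it takes one
line, and we derive it in full. What appears to be new is the observation that
this condition makes the whole covering construction unnecessary.

{\bf The results.}
Theorem~\ref{th:kl} is the main theorem of \cite{Ryabko:10} in a finite-time form,
which also implies the comparisons between $\rho$ and a mixture obtained in
\cite{Ryabko:17,Ryabko:18,Ryabko:19}. Its proof has no cover, no exceptional sets
and no regularizer, and it depends on no other theorem stated or cited here. For
completeness we also prove the companion statement of \cite{Ryabko:10} on total
variation, by an argument of Halmos and Savage \cite{Halmos:49}. As a complement,
Theorem~\ref{th:slow} shows that the excess error of a mixture can be made to grow
arbitrarily slowly, so that the term $\log n$ is not necessary.

Section~\ref{s:pre} fixes the notation. Section~\ref{s:main} contains the short
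proof, Section~\ref{s:slow} removes the logarithm, and Section~\ref{s:disc}
concludes.

\section{Preliminaries}\label{s:pre}
Processes and predictors are both probability measures on $\X^\infty$, with the
sigma-field $\mathcal F$ generated by the cylinders. For a finite word $x$ we
write $\mu(x)$ for the probability that the sequence begins with $x$, and
$x_{1..n}$ stands for $x_1,\dots,x_n$. Logarithms are natural, $\N=\{1,2,\dots\}$,
and $\C$ always denotes a non-empty set of probability measures on
$(\X^\infty,\mathcal F)$.

\begin{definition}
A \emph{finite mixture} is a convex combination of finitely many elements of $\C$.
A \emph{countable mixture} is a measure $\sum_{k\in\N}w_k\mu_k$, where the
$\mu_k\in\C$ need not be distinct, $w_k>0$ and $\sum_k w_k=1$.
\end{definition}
If a sequence of finite mixtures is combined with positive weights that sum to
$1$, the result is a countable mixture.

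The expected cumulative KL divergence is
$$
 d_n(\mu,\rho):=\sum_{x\in\X^n}\mu(x)\log\frac{\mu(x)}{\rho(x)}\in[0,\infty].
$$
Here terms with $\mu(x)=0$ vanish, and the sum is infinite exactly when
$\rho(x)=0<\mu(x)$ for some $x$. By the chain rule, $d_n$ is the $\mu$-expected
sum of the KL errors of the first $n$ one-step forecasts of $\rho$.

\begin{definition}
The measure $\rho$ predicts $\mu$ \emph{in expected average KL divergence} if
$d_n(\mu,\rho)/n\to0$. It predicts $\mu$ \emph{in total variation} if
$\sup_{A\in\mathcal F}|\mu(A|x_{1..n})-\rho(A|x_{1..n})|\to0$ with
$\mu$-probability~$1$.
\end{definition}

The following characterization is needed only for Theorem~\ref{th:tv}.
\begin{theorem}[\cite{Blackwell:62,Kalai:94}]\label{th:bd}
Prediction of $\mu$ by $\rho$ in total variation is equivalent to absolute
continuity of $\mu$ with respect to $\rho$.
\end{theorem}

\section{Bayes predictors with countable priors}\label{s:main}
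We first dispose of total variation, which is the easy case.

\begin{theorem}[\cite{Ryabko:10}]\label{th:tv}
Suppose that $\rho$ predicts every $\mu\in\C$ in total variation. Then there are
$\mu_k\in\C$, $k\in\N$, such that $\nu:=\sum_k w_k\mu_k$ does so too, for every
choice of positive weights $w_k$ with sum~$1$.
\end{theorem}
\begin{proof}[Proof (after \cite{Halmos:49})]
By Theorem~\ref{th:bd} each $\mu\in\C$ has a density with respect to $\rho$; let
$T_\mu$ be the set where it is positive. Choose a sequence $\mu_k\in\C$ that
maximizes $\rho(\bigcup_kT_{\mu_k})$. The supremum is attained, because countably
many sequences approaching it can be merged into one. By maximality,
$\rho(T_\mu\setminus\bigcup_kT_{\mu_k})=0$ for every $\mu\in\C$. If $\nu(A)=0$,
then $\rho(A\cap T_{\mu_k})=0$ for all $k$, so $\rho(A\cap T_\mu)=0$ and
$\mu(A)=0$. Theorem~\ref{th:bd} now applies to $\mu$ and $\nu$.
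\end{proof}

We turn to the main theorem.

\begin{theorem}\label{th:kl}
For every $\C$ and every probability measure $\rho$ there is a countable mixture
$\nu$ of elements of $\C$ such that
\begin{equation}\label{eq:main}
 d_n(\mu,\nu)\le d_n(\mu,\rho)+\log\bigl(2n(n+1)\bigr)
 \qquad\text{for all }\mu\in\C,\ n\in\N.
\end{equation}
In particular, if $\rho$ predicts every $\mu\in\C$ in expected average KL
divergence, then so does $\nu$.
\end{theorem}

The idea is to pretend that the data are generated by $\rho$, and to take the
mixture $p$ with the largest expected log-likelihood at time $n$. Moving a little
weight to any $\mu\in\C$ cannot improve $p$, which says that $\sum\rho\mu/p\le1$.
Read as an expectation under $\mu$, the same inequality says that $\rho$ does not
outperform $p$ when the data are generated by $\mu$.

\begin{proof}
{\em Step 1: a finite mixture for time $n$.}
Let $S_n$ be the set of words $x\in\X^n$ such that $\rho(x)>0$ and $\mu(x)>0$ for
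at least one $\mu\in\C$. We find a finite mixture $\nu_n$, positive on $S_n$, with
\begin{equation}\label{eq:key}
 \sum_{x\in S_n}\mu(x)\frac{\rho(x)}{\nu_n(x)}\le2\qquad\text{for all }\mu\in\C.
\end{equation}
If $S_n$ is empty, any $\nu_n$ will do. Otherwise, view finite mixtures as vectors
in $[0,1]^{S_n}$, and let $K$ be the closure of the set of these vectors. It is
compact and convex, and it contains a vector with all coordinates positive
(average one suitable $\mu$ for each $x\in S_n$). Hence the continuous function
$q\mapsto\prod_{x\in S_n}q(x)^{\rho(x)}$ attains its maximum over $K$ at a vector
$p$ with all coordinates positive. For any $\mu\in\C$ the segment from $p$ to
$\mu$ lies in $K$, so
$$
 0\ \ge\ \frac{d}{dt}\bigg|_{t=0}\sum_{x\in S_n}\rho(x)\log\bigl((1-t)p(x)+t\mu(x)\bigr)
 \ =\ \sum_{x\in S_n}\mu(x)\frac{\rho(x)}{p(x)}-\sum_{x\in S_n}\rho(x).
$$
The last sum is at most $1$. Since $p$ is positive and is a limit of finite
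mixtures, some finite mixture $\nu_n$ satisfies $\nu_n\ge p/2$ on $S_n$. This
gives~(\ref{eq:key}).

{\em Step 2: the predictor.}
Since $\sum_{n\in\N}\frac1{n(n+1)}=1$, the measure
$$
 \nu:=\sum_{n\in\N}\frac{\nu_n}{n(n+1)}
$$
is a countable mixture. Fix $\mu\in\C$ and $n\in\N$. We may assume that
$d_n(\mu,\rho)<\infty$, and then $\sum_{x\in S_n}\mu(x)=1$. By Jensen's
inequality, the bound $\nu\ge\nu_n/(n(n+1))$ and~(\ref{eq:key}),
\[
 d_n(\mu,\nu)-d_n(\mu,\rho)
 =\sum_{x\in S_n}\mu(x)\log\frac{\rho(x)}{\nu(x)}
 \le\log\sum_{x\in S_n}\mu(x)\frac{\rho(x)}{\nu(x)}
 \le\log\bigl(2n(n+1)\bigr).\qedhere
\]
\end{proof}

{\noindent\bf Example: Bernoulli processes.}
Let $\C$ consist of the binary i.i.d.\ measures, and let $\rho$ be the Laplace
predictor, that is, their average under the uniform prior on the parameter. The
restriction of $\rho$ to $\X^n$ is a limit of Riemann sums, so it lies in $K$ and
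is itself the maximizer $p$. One can take for $\nu_n$ the uniform mixture over a
sufficiently fine grid of parameters.

\medskip
{\noindent\bf Example: deterministic sequences.}
Let $\C$ be any set of point masses, and let $\rho$ be positive on all words. Then
$S_n$ is the set of length-$n$ prefixes of the corresponding sequences, $K$ is the
probability simplex on $S_n$, and $p$ is $\rho$ conditioned on $S_n$. To obtain
$\nu_n$, extend each $x\in S_n$ to one sequence of the class and give that
sequence the weight $p(x)$.

\section{Removing the logarithm}\label{s:slow}
The logarithm in~(\ref{eq:main}) comes from using a separate mixture for every
$n$. It was suggested in \cite{Ryabko:18} that one might sum over fewer time steps
and reuse each mixture at the remaining ones. We show that a single finite mixture
can serve all times up to any given horizon, at a cost that does not depend on the
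horizon. For this we use the minimax theorem \cite{Sion:58} in the following form.
\emph{If $K$ is a non-empty compact convex subset of a Euclidean space, and
$f:K\times K\to\mathbb R$ is continuous, concave in its first argument and convex
in its second, then $\min_q\max_pf(p,q)=\max_p\min_qf(p,q)$.}

\begin{theorem}\label{th:slow}
The excess error of a mixture can be made to grow arbitrarily slowly, but in
general it must grow:
\begin{itemize}
\item[(i)] Let $\theta:\N\to(1,\infty)$ tend to infinity. For every $\C$ and every
probability measure $\rho$ there is a countable mixture $\nu$ such that
$d_n(\mu,\nu)\le d_n(\mu,\rho)+\theta(n)$ for all $\mu\in\C$ and all $n\in\N$.
\item[(ii)] There are $\C$ and $\rho$ such that
$\sup_{\mu\in\C}\bigl(d_n(\mu,\nu)-d_n(\mu,\rho)\bigr)\to\infty$ for every
countable mixture $\nu$.
\end{itemize}
\end{theorem}

Part (ii) is the example of \cite{Ryabko:18}, included for comparison. In part (i)
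the minimax theorem lets us answer each prior with its own mixture, as in the
theory of minimax redundancy (see, e.g., \cite{Haussler:97}). The tail estimate in
Step~1 is Ville's maximal inequality \cite{Ville:39}.

\begin{proof}
{\em (i)} Choose $\epsilon>0$ such that $\theta(n)\ge1+3\epsilon$ for all $n$.

{\em Step 1: a finite mixture for all times up to $N$.}
Let $A$ be the set of words in $\X^N$ that have positive probability under some
element of $\C$, and let $r$ be a finite mixture that is positive on $A$. View
finite mixtures as probability vectors on $A$, and let $K$ be the closure of the
set of these vectors. Probabilities of shorter words are obtained by summation.
For $p,q\in K$ and $x\in A$ put
$$
 \tilde q:=e^{-\epsilon}q+(1-e^{-\epsilon})r,\qquad
 g_q(x):=\max_{1\le n\le N}\log^+\frac{\rho(x_{1..n})}{\tilde q(x_{1..n})},\qquad
 f(p,q):=\sum_{x\in A}p(x)g_q(x),
$$
where $\log^+u:=\log\max\{u,1\}$. The denominators are bounded away from $0$, so
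$f$ is continuous. It is linear in $p$, and it is convex in $q$ because $g_q(x)$
is a maximum of convex functions of $q$.

If $g_q(x)>t>0$, then $x$ has a shortest prefix $y$ with
$\tilde q(y)<e^{-t}\rho(y)$, and therefore $q(y)\le e^{\epsilon-t}\rho(y)$. The
distinct prefixes obtained in this way define disjoint cylinders. Summing over
them gives $q(g_q>t)\le e^{\epsilon-t}$, whence
$$
 f(q,q)=\int_0^\infty q(g_q>t)\,dt\le\int_0^\infty\min\{1,e^{\epsilon-t}\}\,dt=1+\epsilon .
$$
By the minimax theorem,
$$
 \min_q\max_pf(p,q)=\max_p\min_qf(p,q)\le\max_pf(p,p)\le1+\epsilon.
$$
Since $f$ is uniformly continuous and finite mixtures are dense in $K$, some finite
mixture $q$ has $\max_pf(p,q)\le1+2\epsilon$. Then
$\sigma_N:=e^{-\epsilon}q+(1-e^{-\epsilon})r$ is a finite mixture, and for all
$\mu\in\C$ and $n\le N$ with $d_n(\mu,\rho)<\infty$ we have
\begin{equation}\label{eq:hor}
 d_n(\mu,\sigma_N)-d_n(\mu,\rho)=\E_\mu\log\frac{\rho(x_{1..n})}{\sigma_N(x_{1..n})}
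 \le f(\mu,q)\le1+2\epsilon.
\end{equation}

{\em Step 2: the predictor.}
Take positive weights $v_k$, $k\in\N$, with sum $1$ and $v_1=e^{-\epsilon}$. Choose
integers $0=N_0<N_1<N_2<\dots$ such that, for each $k\in\N$,
$$
 \theta(n)\ge1+2\epsilon-\log v_k\qquad\text{for all }n>N_{k-1}.
$$
For $k=1$ this holds by the choice of $\epsilon$, and for $k>1$ it holds once
$N_{k-1}$ is large enough. Put $\nu:=\sum_kv_k\sigma_{N_k}$. If $N_{k-1}<n\le N_k$,
then $\nu\ge v_k\sigma_{N_k}$ and~(\ref{eq:hor}) give, for every $\mu\in\C$,
$$
 d_n(\mu,\nu)\le d_n(\mu,\rho)+1+2\epsilon-\log v_k\le d_n(\mu,\rho)+\theta(n).
$$

{\em (ii)} Let $\X=\{0,1\}$, let $\rho$ be the fair-coin measure, and let $\C$
consist of the point masses on sequences with finitely many 1s. For any countable
mixture $\nu$ we have $t_n:=\nu(x_n=1)\to0$ by dominated convergence. Of the
$2^{n-1}$ words of length $n$ that end in 1, some word $y$ has
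$\nu(y)\le2^{1-n}t_n$. The point mass $\mu$ on $y000\dots$ then satisfies
$d_n(\mu,\nu)-d_n(\mu,\rho)\ge-\log(2t_n)\to\infty$.
\end{proof}

\section{Discussion}\label{s:disc}
The proof of Theorem~\ref{th:kl} shows why no assumption on $\C$ is needed. At a
fixed time the mixtures form a bounded convex set in a finite-dimensional space,
however irregular $\C$ may be. The projection of $\rho$ on the closure of this set
is at least as good as $\rho$ for all $\mu\in\C$ at once. The prior is countable
because there are countably many time steps.

Like the earlier proofs, ours starts from a given predictor $\rho$, and it does
not say how to find a good one from a description of $\C$. It also relies on the
alphabet being finite and on the loss being logarithmic. Finally, we have not
determined whether the constant $1$ in Theorem~\ref{th:slow}(i) can be lowered.

\end{document}
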